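\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\x}{\mathrm{x}}

\begin{document}
\title{\textbf{A short proof of local wellposedness for path-dependent
multidimensional forward-backward SDEs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
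\maketitle

\begin{abstract}
Hu, Ren and Touzi \cite{HRT} proved that a path-dependent forward-backward SDE with Lipschitz coefficients and square integrable data is uniquely solvable in small time, provided that the Lipschitz constant of the terminal condition and that of the diffusion in $z$ have product less than one. We give a short proof of this theorem, with an explicit existence time. The unknown of our fixed point problem is the triple of integrands (drift, diffusion, driver). In a suitable norm, one and the same quantity bounds all three components of the solution, and neither It\^o's formula nor Gronwall's lemma is needed. The same estimate gives the local decoupling field and stability. We then extend both to any interval on which a dominating ODE has a solution that preserves the smallness condition.
\end{abstract}

\section{Introduction}
When the dynamics or the cost of a stochastic control problem involve the history of the state, the first order conditions form a path-dependent forward-backward SDE (FBSDE):
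\begin{equation}\label{fbsde}
\begin{cases}
\dd X_t=b_t(X,Y_t,Z_t)\,\dd t+\sigma_t(X,Y_t,Z_t)\,\dd W_t, & X_0=x,\\
\dd Y_t=-f_t(X,Y_t,Z_t)\,\dd t+Z_t\,\dd W_t, & Y_T=g(X).
\end{cases}
\end{equation}
Let $K_1$ be the Lipschitz constant of $g$, and $L$ that of $\sigma$ in $z$. Under Lipschitz and integrability conditions (Assumption \ref{A} below), Hu, Ren and Touzi \cite[Theorem 4.1]{HRT} showed that \eqref{fbsde} has a unique solution for small $T$ as soon as $K_1L<1$. Their results on decoupling fields, long horizons and stability are built on this theorem.

Small time solvability by contraction goes back to Antonelli \cite{Ant}, and was developed by Pardoux and Tang \cite{PT} and Delarue \cite{Del}; see also the book \cite{MY}. The proof in \cite{HRT} follows this tradition. It freezes $(Y,Z)$, solves a path-dependent SDE for $X$, and treats each of the two equations by It\^o's formula, Young's inequality with a free parameter and Gronwall's lemma.

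Two earlier arguments, both for coefficients depending on the current state only, are closer to ours. Fromm and Imkeller \cite[Theorem 1]{FI} reach the condition $K_1L<1$ by an explicit iteration on $(X,Y,Z)$, using a weighted norm and Minkowski's inequality, as we do. Their iteration has two stages, the new $X$ being fed into the backward equation, so that the estimates on the coefficients have to be composed. It runs in a space of progressive processes, whereas the coefficients of \eqref{fbsde} are defined on continuous paths. Liang, Lyons and Qian \cite{LLQ} and Casserini and Liang \cite{CL} remove $(Y,Z)$ from the unknowns by reading it off $X$ and the finite variation part of $Y$. We borrow this idea. They work in supremum norms, where Doob's inequality costs a constant factor, and their local theorems do not allow $\sigma$ to depend on $Z_t$.

Our contribution is a choice of unknown and of norm. We iterate on the values $(\beta,\gamma,\phi)$ of $(b,\sigma,f)$, measured by
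\[
K_1\Big\|\int_0^T|\beta_t|\,\dd t\Big\|_{L^2}
+K_1\Big\|\int_0^T\gamma_t\,\dd W_t\Big\|_{L^2}
+\Big\|\int_0^T|\phi_t|\,\dd t\Big\|_{L^2}.
\]
This is a weighted form of the classical $\mathcal H^2$ norm of semimartingales. The iteration then splits into two maps. The first produces $(X,Y,Z)$ from the integrands and does not involve $b,\sigma,f$ at all: each of $K_1X$, $Y$ and $Z$ is $\sqrt{1+T}$-Lipschitz in the integrands. The second evaluates the coefficients pointwise. The contraction constant $K_1L+O(\sqrt T)$ is read off in one line. No auxiliary SDE is solved, the space is a product of Lebesgue spaces, and continuity of paths is automatic.

We also revisit the passage to long horizons by a dominating ODE, a method due to Ma, Wu, Zhang and Zhang \cite{MWZZ} and carried to path space in \cite{HRT}. There a stopping argument replaces the comparison theorem for quadratic BSDEs. We require that the solution of the ODE stay below $L^{-2}$. Remark \ref{rem:diff} explains how this statement differs from the one in \cite{HRT}.

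Section \ref{sec:not} fixes the setting and Section \ref{sec:field} recalls decoupling fields. Section \ref{sec:main} states the local theorem and derives the global one, and Section \ref{sec:stab} deals with stability. The proof of the local theorem opens Section \ref{sec:proofs}, and can be read directly after Section \ref{sec:not} and the statement of Theorem \ref{thm:local}.

\section{Notations and General Assumptions}\label{sec:not}
Let $W$ be an $m$-dimensional Brownian motion with augmented natural filtration $(\F_t)$, and write $\E_t=\E[\,\cdot\,|\F_t]$. The processes $X,Y,Z$ take values in $\R^d$, $\R^n$, $\R^{n\times m}$. Vectors and matrices carry the Euclidean norm. As in \cite{HRT}, a continuous path $\x$ is measured by
\[
\|\x\|_{2,t}^2:=\int_0^t|\x(s)|^2\,\dd s+|\x(t)|^2 .
\]
For $p=1,2$, let $\HH_p$ be the Banach space of progressive processes $\psi$, identified when equal $\dd t\otimes\dd\mathbb P$-a.e., for which
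\[
[\psi]_p:=\Big\|\Big(\int_0^T|\psi_t|^p\,\dd t\Big)^{1/p}\Big\|_{L^2}<\infty .
\]
By the Cauchy--Schwarz inequality and Fubini's theorem,
\begin{equation}\label{small}
[\psi]_1\le\sqrt T\,[\psi]_2,\qquad [\psi]_2\le\sqrt T\,\sup_t\|\psi_t\|_{L^2}.
\end{equation}

\begin{assum}\label{A}
There are constants $K_0,K_1>0$ such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item Each of $\xi=b,\sigma,f$ is progressive for fixed $(\x,y,z)\in\mathcal C([0,T],\R^d)\times\R^n\times\R^{n\times m}$, and
\[
|\xi_t(\x,y,z)-\xi_t(\x',y',z')|\le K_0\big(\|\x-\x'\|_{2,t}+|y-y'|+|z-z'|\big).
\]
\item $g(\x)$ is $\F_T$-measurable for fixed $\x$, and $|g(\x)-g(\x')|\le K_1\|\x-\x'\|_{2,T}$.
\item $b(0,0,0),f(0,0,0)\in\HH_1$, $\sigma(0,0,0)\in\HH_2$ and $g(0)\in L^2$.
\end{enumerate}
\end{assum}

This is Assumption 1 of \cite{HRT}, where $m=n$. We denote by $L$ the Lipschitz constant of $\sigma$ in $z$, written $|\nabla_z\sigma|_\infty$ there.

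A \emph{triple} is a process $\Theta=(X,Y,Z)$ with components in $\HH_2$ and with $X,Y$ continuous. A \emph{solution} is a triple satisfying \eqref{fbsde}. By Assumption \ref{A} and \eqref{small}, every triple satisfies
\begin{equation}\label{F}
F(\Theta):=\big((b_t,\sigma_t,f_t)(X,Y_t,Z_t)\big)_{t}\in\mathbb A:=\HH_1\times\HH_2\times\HH_1 .
\end{equation}
By Doob's inequality, a solution therefore has $\sup_t(|X_t|+|Y_t|)\in L^2$. Throughout, $\Delta$ denotes the difference between an object and its primed counterpart.

\section{The decoupling field}\label{sec:field}
To restart the equation at time $r$, let $\PP_r$ be the set of $\F_r$-measurable random continuous paths $\eta$ on $[0,r]$ with $\E\|\eta\|_{2,r}^2<\infty$. We call a map $\Gamma:\PP_s\to L^2(\F_s;\R^n)$ \emph{$K$-Lipschitz} if
\begin{equation}\label{Gamma}
|\Gamma(\eta)-\Gamma(\eta')|\le K\|\eta-\eta'\|_{2,s}\quad\text{a.s., for each pair }\eta,\eta'\in\PP_s .
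\end{equation}
The norms $[\,\cdot\,]_p$ and triples on $[r,s]$ are defined as before, except that $X$ is continuous on all of $[0,s]$, with $X|_{[0,r]}\in\PP_r$. A \emph{solution on $[r,s]$ with data $(\eta,\Gamma)$} is such a triple which obeys the dynamics \eqref{fbsde} on $[r,s]$, with $X|_{[0,r]}=\eta$ and $Y_s=\Gamma(X)$.

\begin{defn}[\cite{MWZZ,HRT}]
A \emph{decoupling field} is a progressive random field $u(t,\x)$ with $u(T,\cdot)=g$ and the following property. For some $\delta>0$, whenever $0<s-r\le\delta$ and $\eta\in\PP_r$, there is a unique solution on $[r,s]$ with data $(\eta,u(s,\cdot))$, and it satisfies $Y_t=u(t,X)$ for $t\in[r,s]$. The field is \emph{regular} if $u(t,\cdot)$ is Lipschitz for $\|\cdot\|_{2,t}$, uniformly in $(t,\omega)$.
\end{defn}

Say that the FBSDE is \emph{wellposed from $s$} if for every $\eta\in\PP_s$ it has a unique solution on $[s,T]$ with data $(\eta,g)$. In that case put $U_s(\eta):=Y_s$. For $r\le s$, restriction and concatenation are then mutually inverse bijections
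\begin{equation}\label{patch}
\{\text{solutions on $[r,T]$ with data }(\eta,g)\}\longleftrightarrow
\{\text{solutions on $[r,s]$ with data }(\eta,U_s)\}.
\end{equation}
We shall work with the maps $U_s$. Passing to a random field is a matter of choosing versions, which we do in Section \ref{sec:proofs}.

\begin{lem}\label{lem:field}
Let Assumption \ref{A} hold. Suppose that the FBSDE is wellposed from every $s\in[0,T]$, and that all $U_s$ are $K$-Lipschitz for one constant $K$. Then it has a regular decoupling field, and every decoupling field is a modification of this one.
\end{lem}

\section{Main Results}\label{sec:main}
\subsection{Local wellposedness of the FBSDE}
For $K>0$ and $\tau\ge0$, set
\begin{equation}\label{q}
q(K,\tau):=\sqrt{1+\tau}\,\Big(K(L+\varepsilon)+(1+K)\sqrt\tau\,(K_0+\varepsilon)\Big),
\qquad \varepsilon:=K_0\big(1+K^{-1}\big)\sqrt\tau .
\end{equation}
As a function of $\tau$, this increases continuously from $q(K,0)=KL$ to infinity.

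\begin{thm}[{\cite[Theorem 4.1]{HRT}}]\label{thm:local}
Let Assumption \ref{A} hold with $K_1L<1$, and define $\delta>0$ by $q(K_1,\delta)=1$. If $T<\delta$, then \eqref{fbsde} has a unique solution for every $x\in\R^d$.
\end{thm}

The proof is in Section \ref{sec:proofs}. The time $\delta$ depends on $K_0,K_1,L$ only, and not on the dimensions. The strict inequality $K_1L<1$ cannot be relaxed, by a standard example (see \cite[Example 4.1]{HRT}): for $b=f=0$, $\sigma=1+z$ and $g(\x)=\x(T)$ in dimension one, a solution would satisfy $Y_0-x=W_T$.

The same proof applies on a subinterval and contains the following estimates.

\begin{prop}\label{prop:restart}
Let Assumption \ref{A} hold, and let $K,\delta_0>0$ satisfy $q(K,\delta_0)<1$. There is a constant $C=C(K_0,K,L,\delta_0)$ such that the following holds whenever $0\le r\le s\le T$, $s-r\le\delta_0$, $\eta\in\PP_r$, and $\Gamma$ is $K$-Lipschitz on $\PP_s$.
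\begin{enumerate}[label=(\roman*)]
\item There is a unique solution $\Theta$ on $[r,s]$ with data $(\eta,\Gamma)$.
\item Let $\Theta'$ be a triple on $[r,s]$ with $\dd X'=\beta'\dd t+\gamma'\dd W$ and $\dd Y'=-\phi'\dd t+Z'\dd W$, where $(\beta',\gamma',\phi')\in\mathbb A$ and $Y'_s\in L^2$. Put
\begin{gather*}
\mathcal E_t:=\|\Delta X\|_{2,t}^2+|\Delta Y_t|^2+\int_r^s|\Delta Z_v|^2\,\dd v,\\
J:=[b(\Theta')-\beta']_1+[\sigma(\Theta')-\gamma']_2+[f(\Theta')-\phi']_1 .
\end{gather*}
Then $\E\,\mathcal E_t\le C\big(\E\|\Delta X\|_{2,r}^2+\E|\Gamma(X')-Y'_s|^2+J^2\big)$ for $t\in[r,s]$.
\item If $\Theta'$ is the solution with data $(\eta',\Gamma)$, then $\E_r\,\mathcal E_t\le C\|\eta-\eta'\|_{2,r}^2$ a.s.\ for $t\in[r,s]$.
\end{enumerate}
\end{prop}

Take $s=T$ and $\Gamma=g$, and use (iii) with $t=r$. Lemma \ref{lem:field} then shows that, under the hypotheses of Theorem \ref{thm:local}, the FBSDE has a unique regular decoupling field.

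\subsection{Existence of a regular decoupling field on longer intervals}
Consider two solutions on $[r,T]$ with terminal condition $g$ and arbitrary initial paths. Write $(\Delta b,\Delta\sigma,\Delta f)=F(\Theta)-F(\Theta')$ and $D_t:=\|\Delta X\|_{2,t}$. By It\^o's formula, the drifts of $D^2$ and $|\Delta Y|^2$ are respectively
\[
Q:=|\Delta X|^2+2\Delta X\cdot\Delta b+|\Delta\sigma|^2,\qquad
S:=|\Delta Z|^2-2\Delta Y\cdot\Delta f .
\]
On $\{D>0\}$, put
\[
H:=|\Delta Y|^2/D^2,\qquad \Psi:=(HQ-S)/D^2 .
\]
When $\dd H$ is expressed in terms of $\dd W-2D^{-2}\Delta\sigma^\top\Delta X\,\dd t$, its drift is $-\Psi$. Thus $\Psi$ is the driver of the characteristic BSDE, although we shall not use that equation.

\begin{defn}\label{def:dom}
Let $G:[0,T]\times\R\to\R$ be of class $C^1$. We call $\dot h_t=-G(t,h_t)$ a \emph{dominating ODE} if, for every $r$ and every pair of solutions as above, $\Psi_t\le G(t,H_t)$ holds $\dd t\otimes\dd\mathbb P$-a.e.\ on $\{D>0\}$.
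\end{defn}

\begin{thm}\label{thm:global}
Let Assumption \ref{A} hold. Suppose that a dominating ODE has a solution $h$ on $[0,T]$ with $h_T=K_1^2$ and $L^2\max h<1$. Then the FBSDE is wellposed from every $r\in[0,T]$, and
\begin{equation}\label{lip}
|U_r(\eta)-U_r(\eta')|^2\le h_r\|\eta-\eta'\|_{2,r}^2\quad\text{a.s., for all }\eta,\eta'\in\PP_r .
\end{equation}
In particular, \eqref{fbsde} has a unique solution and a unique regular decoupling field.
\end{thm}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:global}}]
Let $K:=(\max h)^{1/2}$, fix $\delta_0>0$ with $q(K,\delta_0)<1$, and take $C$ from Proposition \ref{prop:restart}. Let $\ell$ be a Lipschitz constant of $G(t,\cdot)$, uniform in $t$, on a compact interval containing $[0,C]$ and the range of $h$. Put $c:=\ell+2K_0(1+\sqrt C)$ and choose $\delta_1\in(0,\delta_0]$ with $cC(\delta_1+\sqrt{\delta_1})\le\frac12$.

The claim holds for $r=T$. We assume it for all $r\in[s,T]$ and prove it for $r\in I:=[(s-\delta_1)^+,s]$. Since $U_s$ is $K$-Lipschitz, \eqref{patch} and Proposition \ref{prop:restart} give wellposedness from each $r\in I$, together with \eqref{lip} with $C$ in place of $h_r$. Hence there is a least $\mu\ge0$ such that \eqref{lip} holds for all $r\in I$ with $h_r+\mu$ in place of $h_r$. We must show that $\mu=0$.

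Take two solutions starting at $r\in I$, and consider on $[r,s]$ the process $V:=|\Delta Y|^2-hD^2$. Since $\Delta Y_t=U_t(X)-U_t(X')$, we have $V_s\le0$ and $|\Delta Y|^2\le\min(C,h+\mu)D^2$. Moreover
\[
\dd V=-\Lambda\,\dd t+\dd M,\qquad \Lambda:=hQ-S-G(t,h)D^2,
\]
where $\dd M=2(\Delta Y^\top\Delta Z-h\,\Delta X^\top\Delta\sigma)\,\dd W$. The process $M$ is a martingale by the Burkholder--Davis--Gundy inequality, as $\sup_{[r,s]}(|\Delta X|+|\Delta Y|)\in L^2$. On $\{V>0\}$ we have $D>0$, $H\le C$, $0<H-h\le\mu$ and $-Q\le2D|\Delta b|\le 2K_0D\big((1+\sqrt C)D+|\Delta Z|\big)$. On this set, domination therefore gives
\[
\Lambda\le\big(G(t,H)-G(t,h)\big)D^2-(H-h)Q\le c\mu\big(D^2+D|\Delta Z|\big).
\]
Stop at $\theta:=\inf\{t\ge r:V_t\le0\}\le s$. Since $V_\theta\le0$, the Cauchy--Schwarz inequality and Proposition \ref{prop:restart}(iii) yield
\[
V_r\le\E_r\int_r^\theta\Lambda_t\,\dd t
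\le c\mu\,\E_r\int_r^s\big(D_t^2+D_t|\Delta Z_t|\big)\dd t
\le c\mu\,C\big(\delta_1+\sqrt{\delta_1}\big)D_r^2\le\frac\mu2D_r^2 .
\]
By minimality $\mu\le\mu/2$, so $\mu=0$. Finitely many such steps cover $[0,T]$, and Lemma \ref{lem:field} provides the decoupling field.
\end{proof}

\begin{rem}\label{rem:diff}
Theorem \ref{thm:global} corresponds to \cite[Proposition 4.2]{HRT}, with two differences. First, we define domination through $\Psi$, the driver given by It\^o's formula; the expansion printed in \cite[(10)]{HRT} differs from it in some terms involving $\sigma$. Second, we assume $L^2\max h<1$. This is not stated in \cite{HRT}, but it is used there when the local theorem is applied with the constant $(\max h)^{1/2}$. It is void if $L=0$, and the next example shows that it cannot be dropped from Theorem \ref{thm:global}.
\end{rem}

\begin{exmp}
In dimension one, take $T=1$, $b_t=\x(t)$, $\sigma=1+z$, $f=0$ and $g=\x(1)/2$, so that $K_1L=1/2$. Put $p_t:=e^{1-t}/2$. For any solution on $[r,1]$, the process $Y-pX$ is a martingale vanishing at time $1$, whence $(1-p)Z=p$. Any two solutions thus have $\Delta Z=0$, so $\Psi\le3H$, and the linear equation $\dot h=-3h$ is dominating. Yet there is no solution on $[0,1]$, because $p/(1-p)$ is not square integrable near $t=1-\log2$.
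\end{exmp}

As an application we recover the existence statements of \cite[Theorem 4.5 and Proposition 4.3]{HRT}.

\begin{cor}
Let Assumption \ref{A} hold with $L=0$. There is $c_0>0$, depending only on $K_0$, such that Theorem \ref{thm:global} applies whenever $c_0T<\frac\pi2-\arctan K_1^2$. If $b$ and $\sigma$ depend on neither $y$ nor $z$, it applies for every $T$.
\end{cor}

\begin{proof}
Put $w=\sqrt H$, $\alpha=|\Delta Z|/D$ and $v=K_0w(1+w)$. The Lipschitz bounds give
\[
\Psi\le w^2+2v(1+w+\alpha)+v^2-\alpha^2\le w^2+2v(1+w)+2v^2\le c_0(1+H^2),
\]
so we may take $h_t=\tan\big(\arctan K_1^2+c_0(T-t)\big)$. In the second case,
$\Psi\le(1+K_0)^2w^2+2K_0w(1+w+\alpha)-\alpha^2\le c_1(1+H)$ for a constant $c_1$, and the dominating ODE is linear.
\end{proof}

\section{Stability of path-dependent multidimensional FBSDE}\label{sec:stab}
The next estimate is that of \cite[Theorem 5.2]{HRT}, and the two inductions in its proof come from \cite{MWZZ,HRT}. No smallness is required of the perturbed system.

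\begin{thm}\label{thm:stab}
Let $(b,\sigma,f,g)$ satisfy the hypotheses of Theorem \ref{thm:local} or of Theorem \ref{thm:global}, and let $\Theta$ solve \eqref{fbsde}. Let $\Theta'$ be any solution for an initial value $x'$ and coefficients $(b',\sigma',f',g')$ satisfying Assumption \ref{A}. Put $J:=[(b-b')(\Theta')]_1+[(\sigma-\sigma')(\Theta')]_2+[(f-f')(\Theta')]_1$. Then
\[
\sup_{t\le T}\E\Big[\|\Delta X\|_{2,t}^2+|\Delta Y_t|^2+\int_0^T|\Delta Z_s|^2\dd s\Big]
\le C'\big(|x-x'|^2+\E|(g-g')(X')|^2+J^2\big),
\]
where $C'$ depends neither on $x$ nor on the primed data.
\end{thm}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stab}}]
In the first case this is Proposition \ref{prop:restart}(ii). In the second, take $K,\delta_0,C$ as in the proof of Theorem \ref{thm:global}, and a partition $0=t_0<\dots<t_k=T$ of mesh at most $\delta_0$. Let $e_i:=\E|U_{t_i}(X')-Y'_{t_i}|^2$, so that $e_k=\E|(g-g')(X')|^2$. We apply Proposition \ref{prop:restart}(ii) twice on $[t_i,t_{i+1}]$, with $\Gamma=U_{t_{i+1}}$. For $\eta=X'|_{[0,t_i]}$ it gives $e_i\le C(e_{i+1}+J^2)$, which bounds every $e_i$ by backward induction. For $\eta=X|_{[0,t_i]}$ it gives
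$\E\,\mathcal E_t\le C\big(\E\|\Delta X\|_{2,t_i}^2+e_{i+1}+J^2\big)$ on $[t_i,t_{i+1}]$. Forward induction and summation over $i$ finish the proof.
\end{proof}

\section{Technical proofs}\label{sec:proofs}
We use It\^o's representation theorem in the following form: every $\zeta\in L^2(\F_T)$ equals $\E\zeta+\int_0^TZ_t\,\dd W_t$ for a unique $Z\in\HH_2$, and $[Z]_2\le\|\zeta\|_{L^2}$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:local}}]
Equip $\mathbb A$ with the complete norm
\[
N(a):=K_1\big([\beta]_1+[\gamma]_2\big)+[\phi]_1,\qquad a=(\beta,\gamma,\phi).
\]
For $a\in\mathbb A$, there is exactly one triple $\Theta^a=(X,Y,Z)$ with
\begin{equation}\label{lin}
X_t=x+\int_0^t\beta_s\,\dd s+\int_0^t\gamma_s\,\dd W_s,\qquad
Y_t=g(X)+\int_t^T\phi_s\,\dd s-\int_t^TZ_s\,\dd W_s .
\end{equation}
Indeed, $X$ is explicit, $Z$ represents $g(X)+\int_0^T\phi_s\,\dd s\in L^2$, and $Y_t=\E_t[g(X)+\int_t^T\phi_s\,\dd s]$. In view of \eqref{F}, the solutions of \eqref{fbsde} are exactly the triples $\Theta^a$ with $a=F(\Theta^a)$. It is therefore enough to show that $a\mapsto F(\Theta^a)$ is a contraction of $\mathbb A$.

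Let $a,a'\in\mathbb A$, $\Theta=\Theta^a$, $\Theta'=\Theta^{a'}$ and $\rho:=\sqrt{1+T}\,N(a-a')$. By It\^o's isometry, $\|\Delta X_t\|_{L^2}\le[\Delta\beta]_1+[\Delta\gamma]_2$ for all $t$. Hence $D_t:=\|\Delta X\|_{2,t}$ satisfies $K_1\|D_t\|_{L^2}+[\Delta\phi]_1\le\rho$. In particular, $g(X)-g(X')+\int_t^T\Delta\phi_s\,\dd s$ has $L^2$ norm at most $\rho$ for every $t$. Conditioning and representation do not increase this norm, so
\begin{equation}\label{three}
K_1\|D_t\|_{L^2}\le\rho,\qquad\|\Delta Y_t\|_{L^2}\le\rho,\qquad[\Delta Z]_2\le\rho .
\end{equation}
Write $(\Delta b,\Delta\sigma,\Delta f)=F(\Theta)-F(\Theta')$ and $R:=K_0(D+|\Delta Y|)$. Then
\[
|\Delta\sigma|\le L|\Delta Z|+R,\qquad|\Delta b|,|\Delta f|\le K_0|\Delta Z|+R .
\]
By \eqref{small} and \eqref{three}, $[R]_2\le\varepsilon\rho$ with $\varepsilon=K_0(1+K_1^{-1})\sqrt T$, and therefore
\begin{equation}\label{contr}
N\big(F(\Theta)-F(\Theta')\big)\le K_1(L+\varepsilon)\rho+(1+K_1)\sqrt T\,(K_0+\varepsilon)\rho .
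\end{equation}
The right-hand side equals $q(K_1,T)\,N(a-a')$, and $q(K_1,T)<1$ because $T<\delta$.
\end{proof}

\begin{rem}
Requiring $X\in\HH_2$ does not narrow the uniqueness statement. Let $Y,Z\in\HH_2$, and let $X$ be any continuous adapted solution of the forward equation. Stop $X$ when $|X|$ first exceeds $k$, and let $m_k<\infty$ be the supremum over $t$ of the $L^2$ norm of the stopped process. By It\^o's isometry and \eqref{small}, $m_k\le c+K_0\sqrt{1+T}(T+\sqrt T)m_k\le c+q(K_1,T)m_k$, with $c$ independent of $k$. Fatou's lemma then gives $X\in\HH_2$.
\end{rem}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:restart}}]
Put $\tau=s-r$ and $q=q(K,\delta_0)$. Define $\mathbb A$, $N$ and $\Theta^a$ on $[r,s]$ as above, with $(K,\eta,\Gamma)$ in place of $(K_1,x,g)$. We compare $\Theta=\Theta^a$ with a triple $\Theta'$ as in (ii), whose integrands are $a'=(\beta',\gamma',\phi')$. Set
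\[
e:=K\|D_r\|_{L^2}+\|\Gamma(X')-Y'_s\|_{L^2},\qquad
\rho:=\sqrt{1+\tau}\,\big(N(a-a')+e\big).
\]
Split $\Delta X$ into the path frozen at time $r$, whose $\|\cdot\|_{2,t}$ norm is at most $\sqrt{1+\tau}\,D_r$, and the two integrals. This gives $\|D_t\|_{L^2}\le\sqrt{1+\tau}\,(\|D_r\|_{L^2}+[\Delta\beta]_1+[\Delta\gamma]_2)$. As $|\Delta Y_s|\le KD_s+|\Gamma(X')-Y'_s|$, the variable $\Delta Y_s+\int_t^s\Delta\phi_v\,\dd v$ has $L^2$ norm at most $\rho$. So \eqref{three}, and with it \eqref{contr}, holds with $(K,\tau)$ in place of $(K_1,T)$:
\[
N\big(F(\Theta^a)-F(\Theta')\big)\le q\,\big(N(a-a')+e\big).
\]
For $\Theta'=\Theta^{a'}$ we have $e=0$, and (i) follows. When $a$ is the fixed point, the triangle inequality gives
\[
(1-q)\big(N(a-a')+e\big)\le e+N\big(F(\Theta')-a'\big)\le e+(1+K)J .
\]
This bounds $\rho$, and (ii) follows from \eqref{three}.

For (iii), let $A\in\F_r$. The triple $\mathbf 1_A\Theta'+\mathbf 1_{A^c}\Theta$ obeys the dynamics \eqref{fbsde} on $[r,s]$ and, by \eqref{Gamma}, the terminal condition $\Gamma$. Applying (ii) to it, we get $\E[\mathbf 1_A\mathcal E_t]\le C\,\E[\mathbf 1_A\|\eta-\eta'\|_{2,r}^2]$. Since $A$ is arbitrary, this is (iii).
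\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:field}}]
Let $\mathbb D$ be the set of dyadic multiples of $T$ in $[0,T]$, and fix a countable, uniformly dense set of paths $\x_j$. Outside one null set, $\x_j\mapsto U_t(\x_j)$ is $K$-Lipschitz for $\|\cdot\|_{2,t}$ for all $t\in\mathbb D$. Extend it by continuity to a map $\bar u(t,\cdot)$ on all paths, with $\bar u(T,\cdot)=g$. For $\eta\in\PP_t$ we have $|U_t(\eta)-\bar u(t,\eta)|\le2K\inf_j\|\eta-\x_j\|_{2,t}=0$ a.s. Thus every solution on an interval $[r,T]$ with terminal condition $g$ satisfies, almost surely, $Y_t=\bar u(t,X)$ for all $t\in\mathbb D\cap[r,T]$.

Following \cite[Lemma 2]{FI}, define componentwise
\[
u(t,\x):=\limsup_{k\to\infty}\bar u(t_k,\x),\qquad t_k:=2^{-k}T\lceil2^kt/T\rceil .
\]
By continuity of $Y$, every solution as above satisfies, almost surely, $Y_t=u(t,X)$ for all $t\in[r,T]$. Comparison with one fixed solution on $[0,T]$ shows that $u$ is finite outside one null set; on the exceptional null sets we put $u(t,\cdot)=0$ for $t<T$. The field $u$ is progressive because the filtration is right-continuous. Each of its components is $K$-Lipschitz because $\|\x\|_{2,t_k}\to\|\x\|_{2,t}$. Finally $u(s,\eta)=U_s(\eta)$ a.s.\ for all $s$ and $\eta\in\PP_s$, so \eqref{patch} shows that $u$ is a regular decoupling field.

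Let $\tilde u$ be another decoupling field. Starting from $(r,\x)$, solve on successive short intervals with terminal conditions given by $\tilde u$. At each junction $t$ both values of $Y$ equal $\tilde u(t,X)$, so the pieces form a solution on $[r,T]$ with terminal condition $g$. Hence $\tilde u(r,\x)=U_r(\x)=u(r,\x)$ a.s.
\end{proof}

\end{document}
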